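# An optimal game for comparing approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eaton's conditional game prefers an approximation with total conditional error $\delta$ to any rival whose log-marginal error exceeds $5\delta$. We give a randomized game which lowers the constant 5 to $1+\sqrt2$, and prove that no polynomial-time method does better unless NP = RP. A second score from the same game replaces the sum of conditional errors by the sum of their squares, again with the best possible coefficient. For deterministic black-box methods the optimal constant is 4.

## 1 INTRODUCTION

When two inference algorithms disagree about a large model, one would like to choose between them without computing the true marginals. Eaton [1] showed that this is possible if one of them is sufficiently better. Write $\epsilon(Q)$ for the largest log-marginal error of an approximation $Q$, and $\delta(R)$ for the largest total error that $R$ accumulates while the variables are conditioned one by one. His main result, Theorem 3 of [1], bounds a "four-way score", which is positive when $R$ wins:

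$$S_4(R,Q)\ \ge\ \epsilon(Q)-5\delta(R). \tag{1}$$

This paper determines how large a difference in quality is really needed. The table summarizes the results. Here $\sigma(R)^2$ is a sum of squared conditional errors, defined in section 3.1. The randomized guarantees hold with high probability, up to an additive term which sampling makes arbitrarily small.

| Method | $R$ wins once $\epsilon(Q)$ exceeds | Optimality |
|---|---|---|
| Four-way score [1] | $5\delta(R)$ | |
| Deterministic (Theorem 2) | $4\delta(R)$ | for black-box access (Theorem 7) |
| **Randomized (Theorem 3)** | $(1+\sqrt2)\,\delta(R)$ | unless NP = RP (Theorem 5) |
| Randomized, given $\delta\ge\delta(R)$ (Theorem 3) | $2\delta$ | unless NP = RP (Theorem 5) |
| Randomized (Theorem 4) | $\epsilon(R)+\sigma(R)^2$ | coefficient of $\sigma^2$, unless NP = RP (Theorem 6) |

The last row changes the order of the bound. If there are $n$ variables and each conditional of $R$ has log error at most $\eta$, the threshold falls from $5n\eta$ to $\eta+n\eta^2$.

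## 2 BACKGROUND

We know of no previous improvement of (1), and of no lower bound for the problem it addresses. Choosing between two candidates has been studied in other models. Minimum-distance selection of densities achieves a factor of 3, using samples from the true distribution [2]. Refereed learning [3] achieves factors near 1 for zero-one loss and near 3 for metric losses, using queries to the ground truth and provers which may take exponential time. Here we have only an unnormalized density and two imperfect approximations.

Several of our ingredients are known. Gogate, Bidyuk and Dechter [4] used products of importance weights to obtain high-confidence lower bounds on a normalizing constant, and similar bounds underlie bidirectional Monte Carlo [5]. Lower bounds for models with a clamped variable are studied in [6]. Letting a player sample its moves comes from the code-length game in section 4.3 of [1]. The passage from errors to squared errors is the composition argument of differential privacy [7].

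Our reductions use label cover [8, 9, 10], tuples of edges as in Feige's multi-prover system [10], and Selman's argument for selective sets [11]. Our deterministic lower bound adapts the usual fooling-function argument from numerical integration. What we add is the scores, in particular their unequal treatment of over- and under-estimates, and the instances which show them to be optimal.

## 3 THE OPENING GAME

Let $P(x)=\psi(x)/Z$ be a distribution on $n$ discrete variables, where $\psi$ is a product of strictly positive factors. An *approximation* $Q$ returns a strictly positive distribution $Q(x_i\mid x_A)$ for every partial assignment $x_A$ and every $i\notin A$. As in [1], these need not be the conditionals of a joint distribution.

A *play* $\gamma$ is an ordering $i_1,\dots,i_n$ together with an assignment $x$. The error of $Q$ at turn $t$, and the value of the play, are

$$q_t=\log\frac{Q(x_{i_t}\mid x_{i_{1:t-1}})}{P(x_{i_t}\mid x_{i_{1:t-1}})},\qquad V_Q(\gamma)=\log\frac{\prod_tQ(x_{i_t}\mid x_{i_{1:t-1}})}{\psi(x)}=-\log Z+\sum_tq_t .$$

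We write $r_t$ for the errors of $R$. The quantities in (1) are

$$\delta(R)=\max_\gamma\sum_t|r_t|,\qquad \epsilon(Q)=\max_{i,a}\left|\log\frac{Q(x_i=a)}{P(x_i=a)}\right|.$$

Eaton's score is $S_4=V_Q(\gamma^+)+V_R(\gamma^+)-V_Q(\gamma^-)-V_R(\gamma^-)$. At each turn, $\gamma^+$ takes the variable and value maximizing $Q/R$, and $\gamma^-$ takes those minimizing it.

A small example shows that improving (1) requires a different score. Take one variable with values $0,1,2,3$, the last three having probability tending to zero. For $0<\xi<\delta\le\epsilon$, let the errors $(r,q)$ at those three values be

$$(\delta,\ \epsilon),\qquad(-\delta,\ \epsilon-2\delta+\xi),\qquad(\delta,\ \delta-\xi).$$

Then $\delta(R)=\delta$ and $\epsilon(Q)=\epsilon$. The plays $\gamma^+,\gamma^-$ select values 2 and 3, so $S_4=\epsilon-5\delta+2\xi$.

### 3.1 From approximations to players

An *opening* $o$ is either a single condition $x_i=a$ or the empty condition $\emptyset$. Let $m$ be the number of nonempty openings. Put $Z_o=ZP(o)$ and $q_o=\log(Q(o)/P(o))$, with $P(\emptyset)=Q(\emptyset)=1$. Define $r_o$ likewise.

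A play *from* $o$ imposes $o$ and then visits the remaining variables in index order. The product of $Q$'s conditionals over the turns after the opening is a distribution $Q_o$ on the assignments satisfying $o$. For each opening, draw $N$ independent samples $x^{(1)},\dots,x^{(N)}$ from $Q_o$, and compute $Q$'s *bid*

$$L_o^Q=\frac1N\sum_{j=1}^N\log\frac{\psi(x^{(j)})}{Q_o(x^{(j)})}.$$

Do the same for $R$, and let $L_o=\max(L_o^Q,L_o^R)$. This takes $2(m+1)N$ plays. The *apparent error* of $Q$ at $o$ is

$$\hat q_o=\log Q(o)-L_o+L_\emptyset ,$$

and $\hat r_o$ is defined in the same way.

Finally, let $e_t$ be the largest absolute log error of $R$ at turn $t$, over all values of the variable being played. We define $\sigma(R)^2$ as the maximum of $\sum_te_t^2$ over all plays from all openings, the sum running over the turns after the opening.

### 3.2 A bound

Fix a failure probability $\beta\in(0,1)$, and set

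$$\tau=\frac1N\log\frac{3(m+1)}{\beta},\qquad k_o=\log Z_o+\tau-L_o .$$

The shortfalls $k_o$ connect apparent errors to true ones:

$$\hat q_o=q_o+k_o-k_\emptyset,\qquad \hat r_o=r_o+k_o-k_\emptyset. \tag{2}$$

One accurate player is enough to control them.

**Theorem 1.** *For every opening, $k_o\le\delta(R)+\tau-|r_o|$. Moreover, let $\sigma=\min(\sigma(R),\delta(R))$. With probability at least $1-\beta$, all openings satisfy*

$$0\le k_o\le\tfrac12\big(\sigma+\sqrt{2\tau}\big)^2. \tag{3}$$

*Proof.* For a sample from $R_o$, let $Y=\sum_tr_t$ over the turns after the opening. Then $\log(\psi/R_o)=\log Z_o-Y$. Hence $k_o\le\tau+\bar Y$, where $\bar Y$ is the mean over the $N$ samples. The first claim follows because $|Y|\le\delta(R)-|r_o|$.

Next, $\psi/Q_o$ has mean $Z_o$ under $Q_o$, so $\mathbb E\exp(N(L_o^Q-\log Z_o))=1$. By Markov's inequality, $L_o^Q>\log Z_o+\tau$ has probability at most $e^{-N\tau}$. The same holds for $R$.

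For the upper bound in (3) we use Hoeffding's lemma: if $|X|\le b$, then $\mathbb Ee^{\theta X}\le\exp(\theta\,\mathbb EX+\theta^2b^2/2)$ for all real $\theta$. If also $\mathbb Ee^{-X}=1$, the choice $\theta=-1$ gives $\mathbb EX\le b^2/2$. Therefore

$$\mathbb Ee^{\theta X}\le e^{(\theta+\theta^2)b^2/2}\qquad(\theta\ge0).$$

This applies to $Y$ with $b=\delta(R)$. It also applies to each $r_t$, conditionally on earlier turns, with $b=e_t$. Iterating gives $\mathbb E\exp(\theta Y-(\theta+\theta^2)\sum_te_t^2/2)\le1$. Together these show that $\mathbb Ee^{\theta Y}\le e^{(\theta+\theta^2)\sigma^2/2}$.

If $\sigma=0$ then $Y=0$. Otherwise, Markov's inequality with $\theta=\sqrt{2\tau}/\sigma$ gives

$$\Pr\big(\bar Y>\sigma^2/2+\sigma\sqrt{2\tau}\big)\le e^{-N\tau}.$$

There are three bad events per opening, of total probability at most $3(m+1)e^{-N\tau}=\beta$. Outside them (3) holds. □

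### 3.3 Deterministic play

Openings already help without sampling. From each opening, make one play which always chooses the value maximizing $Q/R$, and one which always chooses the value minimizing it. Break ties in a fixed order. Let $\operatorname{osc}(Q)$ be the largest minus the smallest value of $V_Q$ over these $2(m+1)$ plays, and put

$$T_{\rm det}(R,Q)=\operatorname{osc}(Q)-\operatorname{osc}(R).$$

**Theorem 2.** $T_{\rm det}(R,Q)\ge\epsilon(Q)-4\delta(R)$.

*Proof.* Write $\epsilon=\epsilon(Q)$ and $\delta=\delta(R)$. Clearly $\operatorname{osc}(R)\le2\delta$. Since both marginals sum to one, a maximizing turn has $q_t\ge r_t$ and a minimizing turn has $q_t\le r_t$.

Suppose $q_o=\epsilon$ for some $o$. The maximizing play from $o$ has $V_Q+\log Z\ge\epsilon-\delta$. The minimizing play from $\emptyset$ has $V_Q+\log Z\le\delta$. Thus $\operatorname{osc}(Q)\ge\epsilon-2\delta$. If instead $q_o=-\epsilon$, exchange maximizing and minimizing. □

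### 3.4 The comparison of approximations

We return to the sampled game. Bids can fall far below the truth but are unlikely to rise far above it, so the two signs of an apparent error should be weighed differently. Define a penalty and a score by

$$\Phi_\lambda(Q)=\max_{o\ne\emptyset}\max(\lambda\hat q_o,\,-\hat q_o),\qquad T_\lambda(R,Q)=\Phi_\lambda(Q)-\Phi_\lambda(R).$$

Like $S_4$, this score is antisymmetric and needs no knowledge of either player's error. The following is our main result.

**Theorem 3.** *Let $\Delta=\epsilon(Q)-(1+\sqrt2)(\delta(R)+\tau)$. With probability at least $1-\beta$,*

$$T_{\sqrt2}(R,Q)\ \ge\ \min\big(\Delta,\sqrt2\,\Delta\big).$$

*In particular $R$ wins if $\Delta>0$.*

*If a number $\delta\ge\delta(R)$ is supplied, without saying which player it describes, then there is a rule which selects $R$ with probability at least $1-\beta$ whenever $\epsilon(Q)>2(\delta+\tau)$.*

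*Proof.* Assume (3). Write $\epsilon=\epsilon(Q)$, $d=\delta(R)+\tau$ and $k=k_\emptyset$. By Theorem 1, every $k_o$ lies in $[0,d]$ and $|r_o+k_o|\le d$.

(a) By (2), $-d-k\le\hat r_o\le d-k$ for every $o$. Hence

$$\Phi_{\sqrt2}(R)\le\max\big(\sqrt2(d-k),\ d+k\big).$$

(b) Choose $o$ with $|q_o|=\epsilon$. If $q_o=\epsilon$, then $\hat q_o\ge\epsilon-k$. If $q_o=-\epsilon$, then $-\hat q_o\ge\epsilon-d+k$. Hence

$$\Phi_{\sqrt2}(Q)\ge\min\big(\sqrt2(\epsilon-k),\ \epsilon-d+k\big).$$

(c) The score is at least the smallest of four differences. Using $0\le k\le d$,

$$\begin{aligned}
\sqrt2(\epsilon-k)-\sqrt2(d-k)&=\sqrt2(\epsilon-d)\ \ge\ \sqrt2\,\Delta,\\
\sqrt2(\epsilon-k)-(d+k)&\ge\sqrt2\,\epsilon-(2+\sqrt2)d\ =\ \sqrt2\,\Delta,\\
(\epsilon-d+k)-\sqrt2(d-k)&=\Delta+(1+\sqrt2)k\ \ge\ \Delta,\\
(\epsilon-d+k)-(d+k)&=\epsilon-2d\ \ge\ \Delta.
\end{aligned}$$

For the last claim, take $d=\delta+\tau$, for which (a) and (b) remain valid. Disqualify any player with a signed apparent error greater than $d$. If both remain, select the one whose most negative apparent error is higher.

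By (a), $R$ is not disqualified. Suppose $\epsilon>2d$. In the first case of (b), $\hat q_o>d$, so $Q$ is disqualified. In the second case, $\hat q_o<-d-k$, which is below every apparent error of $R$. □

Theorem 3 uses exactly the hypotheses of (1). With equal weights, the same bids also estimate how much better one player's marginals are.

**Theorem 4.** *Let $\sigma=\min(\sigma(R),\delta(R))$. With probability at least $1-\beta$,*

$$\big|\,T_1(R,Q)-\big(\epsilon(Q)-\epsilon(R)\big)\big|\ \le\ \big(\sigma+\sqrt{2\tau}\big)^2 .$$

*Proof.* Put $\kappa=\frac12(\sigma+\sqrt{2\tau})^2$. By (2) and (3), every apparent error is within $\kappa$ of the true error. So $\Phi_1(Q)$ is within $\kappa$ of $\epsilon(Q)$, and likewise for $R$. □

For example, take $n=10^4$ and conditional errors at most $10^{-3}$. The threshold from (1) is $50$, while that from Theorem 4 tends to $0.011$ as $N$ grows.

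A bound of the same order needs only $4N$ plays. Use just $\emptyset$ and the opening $o$ maximizing $|\log(Q(o)/R(o))|$, and put $m=1$ in $\tau$. Since $|q_o-r_o|\ge\epsilon(Q)-\epsilon(R)$, the event (3) gives

$$|\hat q_o|-|\hat r_o|\ \ge\ |q_o-r_o|-2|\hat r_o|\ \ge\ \epsilon(Q)-3\epsilon(R)-2\kappa .$$

## 4 HARD INSTANCES

An *efficient referee* is any randomized polynomial-time algorithm which reads the factor tables, may call both approximations, and returns one of them. We say that it *selects* $R$ if it returns $R$ with probability at least $2/3$, in whichever order the two are presented. We use three tools.

**Label cover** [8, 9, 10]. For every $s>0$ there are an integer $K$ and a polynomial-time map from 3CNF formulas to biregular bipartite multigraphs $(U,U',E)$, with a function $\pi_e:[K]\to[K]$ on each edge, such that the following holds. Say that a labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell_u)=\ell_v$. For a satisfiable formula, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $s$ of the edges.

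**Selection** (after [11]). Suppose a randomized polynomial-time algorithm, given formulas $\varphi_0,\varphi_1$ of which exactly one is satisfiable, identifies that one with probability at least $2/3$. Then NP = RP. Indeed, amplify the algorithm and use it repeatedly to choose between the two restrictions of a formula at its next variable. Satisfiability is preserved with high probability, and the final assignment can be checked.

**A switch.** From $\varphi_j$ we will build a product of factors $w_j(y)$ on $\nu$ variables. Add a binary variable $x_0$, first in index order, and set

$$\psi(0,y)=w_0(y),\qquad\psi(1,y)=\mu\,w_1(y),\qquad\text{where }\mu w_1\le1\le w_0 .$$

Each factor gains one argument. Let $a_j(y_A)=\log\mathbb E[w_j\mid y_A]$ under the uniform distribution, and write $a_j=a_j(\emptyset)$. The odds of $x_0=1$ given $y_A$ are $\mu e^{a_1(y_A)-a_0(y_A)}\le1$. Hence

$$\begin{aligned}\log P(x_0=0\mid y_A)&=O(1),\\ \log P(x_0=1\mid y_A)&=\log\mu+a_1(y_A)-a_0(y_A)+O(1).\end{aligned} \tag{4}$$

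All implied constants are absolute. The tables and marginals below can be rounded to rationals of polynomial length so that each log-probability moves by at most $1/\nu$. This changes our error bounds by $O(1)$, and we leave it implicit.

### 4.1 The constant $1+\sqrt2$

Theorem 3, with $\beta=1/4$ and $\tau\le1/3$, gives an efficient referee which selects $R$ whenever $\epsilon(Q)\ge(1+\sqrt2)\delta(R)+1$.

**Theorem 5.** *Let $0<c<1+\sqrt2$. Unless NP = RP, no efficient referee selects $R$ whenever $\epsilon(Q)\ge c\,\delta(R)+1$. This holds even for factors of arity three on domains of size depending only on $c$. If $\delta\ge\delta(R)$ is supplied, the same is true of the condition $\epsilon(Q)\ge c\delta+1$ for every $c<2$.*

*Proof.* Fix $\rho\in(0,1]$ and a small $s$. Let $y\in[K]^\nu$ label the vertices of both label cover instances, and let $\operatorname{val}_j(y)$ be the fraction of edges satisfied in instance $j$. Put

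$$D=\frac{1+\nu\log K}{s},\qquad w_0=e^{\rho D\operatorname{val}_0},\qquad w_1=e^{D\operatorname{val}_1},\qquad\mu=e^{-2D}.$$

Both approximations always report uniform marginals for the $y$ variables. For the switch they report

$$R(x_0=1\mid y_A)=\mu e^{D},\qquad Q(x_0=1\mid y_A)=\begin{cases}\mu e^{-2\rho D}&A=\emptyset,\\ \mu&A\neq\emptyset.\end{cases}$$

Consider any play, and let $y_A$ be the assignment made before $x_0$ is played. For either approximation, the chain rule shows that the errors at the $y$ turns sum to

$$\log\frac{K^{-\nu}Z\;P(x_0\mid y_A)}{\psi(x_0,y)}.$$

Each of these errors is at least $-\log K$. Taking absolute values therefore increases their sum by at most $2\nu\log K\le2sD$. Also $\log(K^{-\nu}Z)=a_0+O(1)$. By (4), the total absolute error at the $y$ turns is

$$\begin{cases}a_0-a_0(y)+O(sD)&x_0=0,\\ a_0-a_0(y_A)+a_1(y_A)-a_1(y)+O(sD)&x_0=1.\end{cases} \tag{5}$$

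When $x_0=0$, the switch turn contributes only $O(1)$.

(a) *Only $\varphi_1$ is satisfiable.* Then $0\le a_0(\cdot)\le sD$ and $0\le a_1(\cdot)\le D$. A satisfying labeling gives $a_1\ge D-sD$.

For $x_0=0$, (5) is $O(sD)$. For $x_0=1$, it is at most $a_1(y_A)+O(sD)$, while $R$'s absolute error at the switch is $D-a_1(y_A)+O(sD)$. Adding these, and applying (4) to $Q(x_0=1)$, gives

$$\delta(R)\le D+O(sD),\qquad\epsilon(Q)\ge(1+2\rho)D-O(sD).$$

(b) *Only $\varphi_0$ is satisfiable.* Now $0\le a_1(\cdot)\le sD$, $0\le a_0(\cdot)\le\rho D$ and $a_0\ge\rho D-sD$.

For $x_0=0$, (5) is at most $\rho D+O(sD)$. For $x_0=1$, it is $\rho D-a_0(y_A)+O(sD)$. In this case $Q$'s signed error at the switch is $a_0(y_A)+O(sD)$ if $A\ne\emptyset$, and $-\rho D+O(sD)$ if $A=\emptyset$. Either way, its absolute value is $a_0(y_A)+O(sD)$. Hence

$$\delta(Q)\le\rho D+O(sD),\qquad\epsilon(R)\ge(1+\rho)D-O(sD).$$

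As $s\to0$, the ratios of these bounds tend to $1+2\rho$ in (a) and $1+1/\rho$ in (b). Both equal $1+\sqrt2$ at $\rho=1/\sqrt2$. Since $sD\ge1$, for small enough $s$ the referee must select $R$ in (a) and $Q$ in (b). It thus identifies the satisfiable formula.

For the last claim, take $\rho=1$ and supply the common bound $\delta=D+O(sD)$. The limiting ratios are then 3 and 2. □

### 4.2 The second-order term

For every $c>1$, Theorem 4 with a small constant $\tau$ gives an efficient referee for the condition below.

**Theorem 6.** *Let $0<c<1$. Unless NP = RP, no efficient referee selects $R$ whenever $\epsilon(Q)\ge\epsilon(R)+c\,\sigma(R)^2+1$. This holds even for binary variables and factors of arity depending only on $c$.*

We will use the following observation twice. If flipping a bit changes $\log\psi$ by at most $2h$, then its odds lie in $[e^{-2h},e^{2h}]$ under every conditioning. The uniform marginal then has absolute log error at most

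$$\log\frac{1+e^{2h}}2=h+\log\cosh h\le h+h^2/2. \tag{6}$$

*Proof.* Fix small $h$ and $s$, with $h\le1/4$ and $J=1/s$ an integer.

(a) *The weight.* Take a label cover instance. Choose a power of two $B\ge K/(sh^2)$ and orthogonal vectors $\chi_1,\dots,\chi_K\in\{\pm1\}^B$. Give each $u\in U$ a block $y_u\in\{\pm1\}^B$, so that $\nu=B|U|$. For $e=(u,v)$ put

$$z_{u\ell}=\langle\chi_\ell,y_u\rangle/B,\qquad g_{eb}=\max\big(\{0\}\cup\{z_{u\ell}:\pi_e(\ell)=b\}\big).$$

Let $v\in U'$ be uniform, and let $e_1,\dots,e_J$ be independent uniform edges at $v$. Define

$$F(y)=\mathbb E_{v,e_1,\dots,e_J}\ \max_b\frac1J\sum_{i=1}^Jg_{e_ib},\qquad w=e^{h\nu F}.$$

Then $0\le F\le1$, and $w$ is a product of polynomially many factors of arity at most $JB$. By biregularity, each $e_i$ has a uniform endpoint in $U$. Flipping a bit therefore changes $F$ by at most $2/(B|U|)$, and $\log w$ by at most $2h$.

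(b) *Satisfiable formulas.* A satisfying labeling gives $h\nu F\ge h\sum_u\langle\chi_{\ell_u},y_u\rangle$. Thus

$$\log\mathbb Ew\ge\nu\log\cosh h. \tag{7}$$

(c) *Unsatisfiable formulas.* Fix $y$, and write $\|z\|^2=\mathbb E_u\sum_\ell z_{u\ell}^2$. Let $\bar g_v$ be the mean of the vectors $g_e$ over edges at $v$. Distinct values of $b$ use disjoint sets of labels, so $\|g_e\|_2\le\|z_u\|_2$. By independence, $\mathbb E\|J^{-1}\sum_ig_{e_i}-\bar g_v\|_2^2\le\|z\|^2/J$. Hence

$$F\le\mathbb E_v\max_b\bar g_{vb}+\sqrt s\,\|z\|.$$

Let $b_v$ attain this maximum. To each edge $e=(u,v)$ with $g_{eb_v}>0$, assign a label $\ell$ such that $\pi_e(\ell)=b_v$ and $z_{u\ell}=g_{eb_v}$. Let $p_{u\ell}$ be the fraction of edges at $u$ assigned $\ell$.

Labeling $v$ by $b_v$ and $u$ by its most frequent label shows that $\mathbb E_u\max_\ell p_{u\ell}\le s$. Since $\sum_\ell p_{u\ell}^2\le\max_\ell p_{u\ell}$, Cauchy–Schwarz gives

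$$\mathbb E_v\,\bar g_{vb_v}=\mathbb E_u\sum_\ell p_{u\ell}z_{u\ell}\le\sqrt s\,\|z\|.$$

Consequently

$$h\nu F\le2h\nu\sqrt s\,\|z\|\le4sh^2\nu+\tfrac14\sum_uB\|z_u\|_2^2 .$$

Now let $y$ be uniform. Orthogonality gives $\mathbb E\exp\langle\zeta,\sqrt Bz_u\rangle\le e^{\|\zeta\|_2^2/2}$ for every $\zeta\in\mathbb R^K$. Averaging over $\zeta\sim\mathcal N(0,I/2)$ yields $\mathbb E\exp(B\|z_u\|_2^2/4)\le2^{K/2}$. The blocks are independent, so

$$\log\mathbb Ew\le4sh^2\nu+K\nu/B\le5sh^2\nu. \tag{8}$$

(d) *The reduction.* By taking disjoint copies, give the instances for $\varphi_0$ and $\varphi_1$ the same set $U$, as large as needed. Join their weights by the switch, with $\mu=4^{-\nu}$. Put $G=\nu(\log\cosh h-5sh^2)$.

For each integer $\theta$ with $|\theta|\le\nu$, let $X_\theta$ be the approximation which always reports uniform marginals for $y$ and probability $\mu e^\theta$ for $x_0=1$. Call it *high* if $\theta\ge G-1$, and *low* if $\theta\le1-G$.

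Suppose only $\varphi_1$ is satisfiable. By (7) and (8), $G\le a_1-a_0\le\nu$. Let $\theta$ be the integer nearest to $a_1-a_0$, so that $X_\theta$ is high. In a play from an opening, at most one bit precedes $x_0$, and conditioning on it changes $a_1-a_0$ by at most $4h$. By (4) and (6),

$$\epsilon(X_\theta)=O(1),\qquad\sigma(X_\theta)^2\le\nu(h+h^2/2)^2+O(1).$$

Every low approximation has $\epsilon\ge2G-O(1)$.

Choose $h$ and $s$ so that $2(\log\cosh h-5sh^2)>c(h+h^2/2)^2$, which is possible because $c<1$. For large $\nu$, the referee then selects $X_\theta$ against every low approximation. Symmetrically, if only $\varphi_0$ is satisfiable, some low approximation is selected against every high one.

Run the amplified referee on all high–low pairs, and answer $\varphi_1$ exactly when some high approximation wins all its matches. This identifies the satisfiable formula. □

### 4.3 Comparison to deterministic referees

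A *black-box* referee learns about the problem only through queries. Each query returns either a value $\psi(x)$, or all marginals of $Q$ and $R$ under one partial assignment. Eaton's referee and all of ours are of this kind. The next result needs no complexity assumption.

**Theorem 7.** *Fix $\delta>0$. For any deterministic black-box referee making $e^{o(n)}$ queries, there is an instance on which it rejects an approximation of total error at most $\delta+o(1)$, in favor of one with log-marginal error at least $4\delta-o(1)$.*

*Proof.* Use a bit $x_0$ and $y\in\{0,1\}^\nu$, where $\nu=n-1$ is large. Answer queries with $\psi(0,y)=1$, $\psi(1,y)=1/\nu$, uniform marginals for $y$, and

$$R(x_0=1\mid y_A)=\nu^{-1}e^{2\delta(1-|A|/\nu)},\qquad Q(x_0=1\mid y_A)=\nu^{-1}e^{-2\delta(1-|A|/\nu)}.$$

Count the empty assignment as queried. When the referee stops, let $H$ contain one completion of the $y$ part of each query. Put $f(y)=2\delta\operatorname{dist}(y,H)/\nu$, using Hamming distance. Both of the models

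$$\psi^\pm(0,y)=e^{\mp f(y)},\qquad\psi^\pm(1,y)=e^{\pm f(y)}/\nu$$

agree with the answers given.

Complete a queried $y_A$ uniformly at random. Apply Hoeffding's inequality and a union bound over the $e^{o(\nu)}$ members of $H$. With probability $1-o(1)$, the distance on the free coordinates to every member is $(\nu-|A|)/2+o(\nu)$. Some member agrees with $y_A$, so $f=\delta(1-|A|/\nu)+o(1)$ on this event. As $f$ is bounded,

$$P^\pm(x_0=1\mid y_A)=\nu^{-1}\exp\big(\pm2\delta(1-|A|/\nu)+o(1)\big),$$

uniformly over the queries.

In model $+$, let $R$'s unqueried marginals for $x_0$ be exact, and keep all its $y$ marginals uniform. Its error at the $x_0$ turn is then $o(1)$. By (6) with $h=\delta/\nu$, the other turns contribute at most $\delta+o(1)$. Meanwhile $\epsilon(Q)\ge4\delta-o(1)$.

In model $-$, do the same with $Q$ and $R$ exchanged. The referee sees the same answers in both instances, so it errs on one. □

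In these instances the better approximation also has $\epsilon=o(1)$ and $\sigma=o(1)$. A black-box referee making subexponentially many queries therefore needs randomness to match either Theorem 3 or Theorem 4.

## 5 DISCUSSION AND FUTURE WORK

Under the hypotheses of Eaton's theorem, the best constant available in polynomial time is $1+\sqrt2$, unless NP = RP. The improvement has a computational price. The full opening game uses $2(m+1)N$ plays, where the four-way score uses two distinct plays. We have not compared the games experimentally.

The game extends to any number of approximations. Take $L_o$ to be the highest of all their bids, and enlarge the union bound in Theorem 1. The penalties then give a single ranking, in which every pair obeys Theorem 3.

The lower bounds leave room for stronger hypotheses. The instances of Theorem 5 have large $\delta$, and use an approximation whose conditionals are mutually inconsistent. We do not know the optimal constant when both players must report the conditionals of a joint distribution. Likewise, Theorem 6 concerns $\sigma(R)$, which involves only plays from an opening. If every conditional of $R$, in every order, is accurate to within $\eta$, it remains open whether a referee can improve on $\eta+n\eta^2$.
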